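# When can a single ranking be stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing assumption-free guarantees for ranking are set-valued, and promise only that the outputs before and after deleting a data point overlap. We ask when a deterministic method can return one ranking that respects the learned scores and changes little after a deletion, on every dataset. The answer depends on $d$, the number of bits in a single data point. For any uniformly stable scoring algorithm, we construct a ranking in which one deletion replaces at most a $\delta$ fraction of the top $k$ items, simultaneously for all $k\gtrsim(d+\log n)/\delta^4$. This threshold is optimal up to a logarithmic factor: with $L$ items and $k\lesssim d/\log L$, every black-box method with polynomially many fits and polynomial loss of resolution can be forced to replace a constant fraction. Methods that only post-process the scores or resample the data fail for every $k$, even with set-valued output. A successful method must sometimes refit on data values that it did not observe.

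## 1 Introduction

A ranking decides which documents are displayed or which applicants are shortlisted. Its users want one list, and they want nearly the same list if one training record is withdrawn. Stable scores do not ensure this, because near-ties allow a small change in the scores to reorder everything.

Liang, Soloff, Barber and Willett (2025) address this problem with the inflated top-$k$ and the inflated full ranking. These operators return enlarged sets, which are guaranteed to overlap before and after a deletion. The overlap may be a small part of either set. Their experiments also report the stronger criterion of Jaccard similarity, for which they have no guarantee, and they leave other formulations of stability as an open question. Edelhertz, Nguyen and McCormick (2026) find empirically that inflation helps much less under the Jaccard criterion.

In this paper, we determine when this stronger form of stability can be guaranteed.

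### 1.1 Problem setting

A dataset $\mathcal D=(Z_1,\dots,Z_n)$ has entries in a set $\mathcal Z$, and $\mathcal D^{\setminus i}$ omits the $i$th entry. We write $d=\log|\mathcal Z|$, with logarithms to base 2. The set $\mathcal Z$ is finite, except that our lower bounds also allow $d=\infty$.

A learning algorithm $\mathcal A$ maps each dataset, regardless of its order, to scores in $\mathbb R^L$. We call $\mathcal A$ *$\varepsilon$-stable* if
$$\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D^{\setminus i})\|_\infty\le\varepsilon\quad\text{for all }\mathcal D\text{ and all }i.\tag{1}$$
Our goal is a ranking that respects every score gap larger than a margin $\eta$.

Our constructions use (1) only at sample sizes within $\eta/\varepsilon$ of $n$. At sizes comparable to $n$, vote shares and normalized Borda scores satisfy it with $\varepsilon=O(1/n)$. Any algorithm with scores in $[0,1]$ satisfies it with $\varepsilon=O(m/n)$ after averaging over all subsamples of size $m$.

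### 1.2 Our contributions

Our main result is a threshold at $k\approx d$. Suppose $L\ge2k$ and $2400L^5\le n\le2^d$. Consider black-box methods with margin $L^5\varepsilon$ that run $\mathcal A$ at most $L+2$ times. Let $\delta^*$ be the best worst-case bound they can achieve on the average fraction of the top $k$ replaced by a deletion. Theorems 3 and 5 give universal constants $c_1,c_2>0$ such that
$$\delta^*\le c_1(d/k)^{1/4},\qquad\text{while}\qquad\delta^*\ge1/6\ \text{ if }\ k\le c_2\,d/\log L.$$
The lower bound persists for any fixed polynomial margin and number of fits, with a different $c_2$.

We also obtain margins with little or no dependence on $L$ (Theorem 4). Finally, Theorem 5 shows that post-processing and resampling fail for every $k$, and that on an infinite data space every deterministic procedure fails.

## 2 A framework for stabilizing a single ranking

A constant ranking is perfectly stable, so we first specify how the output must reflect the scores. Write $w_{(1)}\ge\dots\ge w_{(L)}$ for the sorted entries of $w$.

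**Definition 1 (Faithfulness).** A ranking $\pi$ is *$\eta$-faithful* to $w$ if $w_{\pi(s)}\ge w_{\pi(t)}-\eta$ whenever $s<t$. A set of items is *$(k,\eta)$-faithful* to $w$ if it contains every $j$ with $w_j>w_{(k+1)}+\eta$ and no $j$ with $w_j<w_{(k)}-\eta$.

The first $k$ items of an $\eta$-faithful ranking form a $(k,\eta)$-faithful set. Faithful sets may have other sizes: for instance, the inflated top-$k$ is $(k,\varepsilon/\sqrt2)$-faithful. Faithfulness of an output $f(\mathcal D)$ always refers to $w=\mathcal A(\mathcal D)$.

**Definition 2 (Wrapper).** A *wrapper* is a deterministic procedure that receives a dataset, evaluates $\mathcal A$ on datasets that it chooses adaptively, and returns an output. Each evaluation is a *fit*. The wrapper may depend on $\mathcal Z,n,L,\varepsilon$ and tuning parameters, but has no other access to $\mathcal A$. A *resampling wrapper* only fits datasets made of values that occur in its input.

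Two-stage rules $\mathcal R\circ\mathcal A$ are resampling wrappers. So are methods built from subsamples, bootstrap samples or folds.

### 2.1 Why not round the scores?

Rounding the scores to a coarse, randomly shifted grid gives an output that a given deletion is unlikely to change. But once the shift is fixed, the scores of some datasets may lie on the grid. One could use many independent shifts and take a union bound over all datasets. This requires on the order of $nd$ shifts, chosen with knowledge of $\mathcal A$.

We instead let the shifts depend on the data. Bad datasets still exist, but we can confine them to small clusters and treat each cluster separately.

### 2.2 The committee method

The method builds a *committee* of $N$ score vectors, all close to $\mathcal A(\mathcal D)$, and merges them.

- **Step 1.** Each member rounds $\mathcal A(\mathcal D)$ to its own grid. The shift is a hash of the data points that fall in a fixed sparse part of the data space, so a deletion changes few shifts.
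- **Step 2.** If many members are close to a rounding boundary, the dataset lies in a small cluster. The method refits on canonical datasets from that cluster to obtain a common fallback vector, and moves members gradually onto it.
- **Step 3.** The members hold a *draft*. In the order $1,\dots,N,1,\dots,N,\dots$, each picks its highest-scoring remaining item, breaking ties by index. The order of the picks is the ranking.

**Stability guarantee:** Write $f_k(\mathcal D)$ for the set of the first $k$ items of a ranking $f(\mathcal D)$. Fix $n\ge2$ and $\delta\in(0,1)$, and let
$$N=\big\lceil C(d+\log n)/\delta^4\big\rceil,$$
where $C$ is a sufficiently large universal constant.

**Theorem 3.** *Let $L\ge N$. There is a wrapper $f$ with at most $L+2$ fits such that, for every $\varepsilon$-stable $\mathcal A$, it returns an $L^5\varepsilon$-faithful ranking on every dataset of size $n-1$ or $n$, and*
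$$|f_k(\mathcal D)\setminus f_k(\mathcal D^{\setminus i})|\le\delta\max\{k,N\}\qquad\text{for all }\mathcal D\in\mathcal Z^n,\ i\in[n],\ k\in[L].$$
*In particular, $f(\mathcal D)$ and $f(\mathcal D^{\setminus i})$ disagree on at most $2\delta L^2$ pairs of items.*

The guarantee holds for every deletion. For $k\ge N$, it gives Jaccard similarity at least $1-2\delta$ with exactly $k$ items.

**Dependence on the number of candidates:** Two variants have much smaller margins when $L$ is large.

**Theorem 4.** *There are wrappers with the following properties for every $\varepsilon$-stable $\mathcal A$, every $\mathcal D\in\mathcal Z^n$ and every $i$.*

*(a) If $L\ge N$, a wrapper with at most $2L$ fits returns a $(2N)^5\varepsilon$-faithful ranking, and $f(\mathcal D^{\setminus i})$ is obtained from $f(\mathcal D)$ by moving at most $\delta L$ items.*

*(b) If $N\log L\le k<L$, a wrapper with no limit on its fits returns exactly $k$ items. This set is $(k,\eta)$-faithful with $\eta=O(k^3\log L)\,\varepsilon$, and $|f(\mathcal D)\setminus f(\mathcal D^{\setminus i})|\le\delta k$.*

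**Computation:** These results count fits and not arithmetic. The hash functions come from a probabilistic argument, and locating a cluster's canonical dataset may require a search through $L^{O((d+\log n)/\delta^2)}$ candidates.

### 2.3 Optimality of the method

We now allow $f$ to return a set of any size. For a given $\mathcal A$, say that $f$ *fails at level $m$* if some $\mathcal D\in\mathcal Z^n$ has
$$\frac1n\sum_{i=1}^n|f(\mathcal D)\,\triangle\,f(\mathcal D^{\setminus i})|\ge\frac m3.$$
Call a wrapper *faithful* if its output is $(k,\eta)$-faithful on $\mathcal Z^n$ for every $\varepsilon$-stable $\mathcal A$.

**Theorem 5.** *Let $L\ge2k$, $R=\eta/\varepsilon\ge1$ and $n\ge2400R$.*

*(a) If $|\mathcal Z|\ge n$, every faithful resampling wrapper fails at level $k$ for some $\varepsilon$-stable $\mathcal A$, however many fits it uses.*

*(b) Every faithful wrapper with at most $Q$ fits fails, for some $\varepsilon$-stable $\mathcal A$, at level*
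$$m=\min\Big\{k,\ \Big\lfloor\frac{d}{26\log(2kQR)}\Big\rfloor\Big\}.$$

*(c) If $d$ is large enough in terms of $n$, $L$ and $R$, there is one $\varepsilon$-stable $\mathcal A$ for which every function $f$ that is $(k,\eta)$-faithful on $\mathcal Z^n$ fails at level $k$.*

*Whenever the level is $k$, the dataset can be chosen so that the average Jaccard similarity of $f(\mathcal D)$ and $f(\mathcal D^{\setminus i})$ is at most $5/6$.*

The condition on $n$ is necessary up to a constant, since at margin $2n\varepsilon$ one can ignore the data and sort $\mathcal A(\varnothing)$. For full rankings, failure at level $k=\lfloor L/2\rfloor$ forces $\Omega(L^2)$ discordant pairs on average, because exchanging $s$ of the top $k$ items reverses at least $s^2$ pairs.

Only $k$ scores vary in our examples. Replacing $R$ by $2\sqrt kR$ therefore gives the same conclusions under the Euclidean stability condition of Liang et al. In particular, their condition cannot give the inflated top-$k$ a Jaccard guarantee above $5/6$.

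## 3 Discussion

### 3.1 Related work

The closest works are Liang et al. (2025) and the inflated argmax of Soloff, Barber and Willett (2024), whose guarantees concern overlap. Barber and Samworth (2026) give general stability guarantees for averaged outputs. Randomized notions of stability are studied by Varma and Yoshida (2021), Devic et al. (2024), Goldberg, Fanti and Shah (2026), and Cesari and Colomboni (2026). Those bounds hold in distribution or in expectation, and do not give one rule that works on all datasets.

Berger et al. (2022) obtain deterministic worst-case stability for assigning workers to a given multiset of tasks. Their input changes in one task at a time, whereas a deletion here can move every score. We borrow their encoding of multisets, and Lemma 8 adapts their analysis of sequential picks.

Several other ingredients have precedents:

- Using the input as a seed appears in Goldreich and Wigderson (2002) and Wu, Chen and Liu (2022).
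- Confining failures to small components goes back to Beck (1991).
- Shifted grids are standard in deterministic rounding; see Vander Woude et al. (2023).
- Theorem 4(b) combines the exponential shifts of Miller, Peng and Xu (2013) with the local lemma, in the manner of Krauthgamer and Lee (2007).
- Chase, Moran and Yehudayoff (2023) use the Poincaré–Miranda theorem for stability lower bounds. Lemma 9 is a form of the variance drop inequality (Madiman and Barron, 2007). Our use of Ramsey theory follows the approach of Yao (1981).

### 3.2 Summary and future directions

A single faithful ranking can be stable on every dataset once the list of interest is sufficiently long compared with the description of one data point. Below that length, or with resampling alone, a weaker notion such as overlap is unavoidable for deterministic methods.

We have not closed the logarithmic gap in the threshold, and we have not optimized the powers of $\delta$ and $L$. Condition (1) concerns every deletion, and it would be useful to allow a small fraction of exceptions. An explicit polynomial-time construction also remains open.

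## A Proofs of theoretical results

### A.1 Proof of Theorem 3

Put $\gamma=\delta/20$, $U=\mathcal Z\times[n]$ and $b=\log|U|=d+\log n$. Encode a dataset of size at most $n$ as
$$S(\mathcal D)=\{(z,c)\in U:\ \mathcal D\text{ has at least }c\text{ copies of }z\}.$$
The distance between $S,S'\subseteq U$ is $|S\triangle S'|$, and sets at distance one are *adjacent*. Thus $S(\mathcal D)$ and $S(\mathcal D^{\setminus i})$ are adjacent.

For any $S\subseteq U$, let $w(S)$ be the output of $\mathcal A$ on the multiset of first coordinates of $S$. By (1),
$$\|w(S)-w(S')\|_\infty\le\varepsilon|S\triangle S'|.$$

The following lemma supplies the hash functions. It is proved in Section A.4.

**Lemma 6.** *Let $M\ge N\ge1200b/\gamma^4$ be integers. Let $\mathcal B$ be a family of at most $M^{12M}$ subsets of a finite set $\Theta$, each of size at most $\alpha|\Theta|$, where*
$$N\log\frac{\gamma}{2e\alpha}\ge\frac{600\,b\log M}{\gamma^4}.\tag{2}$$
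*Put $\rho=\lceil4\gamma^{-2}\ln M\rceil$ and $K=M^{16b/\gamma^2}$. There are maps $\theta_1,\dots,\theta_N:2^U\to\Theta$ such that:*

*(a) adjacent sets $S,S'$ have $\theta_a(S)\ne\theta_a(S')$ for at most $2\gamma^2N$ indices $a$;*

*(b) for every $B\in\mathcal B$, each connected component of*
$$X_B=\{S:\ \theta_a(S)\in B\text{ for at least }\gamma N\text{ indices }a\}$$
*has at most $K$ elements, any two of which are at distance at most $M\rho$.*

**Blending with a fallback.** A *rounding family* consists of maps $F_\theta$ on $\mathbb R^L$ and functions $r_\theta:\mathbb R^L\to[0,\infty)$, for $\theta\in\Theta$. We require that $r_\theta$ is 1-Lipschitz in $\ell_\infty$, and that $F_\theta(v')=F_\theta(v)$ whenever $\|v'-v\|_\infty<r_\theta(v)$.

Given maps $\theta_a$ as in Lemma 6 and a scale $\Lambda\ge\varepsilon/\gamma^2$, define
$$\beta(S)=\sum_{a=1}^N\Big(1-\frac{r_{\theta_a(S)}(w(S))}{\Lambda}\Big)_+,\qquad B(v)=\{\theta:r_\theta(v)<2\Lambda\}.$$
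Call $S$ *critical* if $\beta(S)>\gamma N$. In that case more than $\gamma N$ terms of the sum are positive, so
$$S\text{ critical and }\|v-w(S)\|_\infty\le\Lambda\quad\Longrightarrow\quad S\in X_{B(v)}.\tag{3}$$

Suppose critical sets are given fallback values $z^1(S),\dots,z^N(S)$. Put $t(S)=(\beta(S)-\gamma N)/\gamma$, and define the committee by
$$y^a(S)=\begin{cases}z^a(S),&a\le t(S),\\ F_{\theta_a(S)}(w(S)),&a>t(S).\end{cases}$$
The first case arises only if $S$ is critical.

**Lemma 7.** *Let $S,S'$ be adjacent. If both are critical, assume that their fallback values differ in at most $2\gamma N$ indices. Then $y^a(S)\ne y^a(S')$ for at most $10\gamma N$ indices.*

*Proof.* By Lemma 6(a),
$$|\beta(S)-\beta(S')|\le2\gamma^2N+N\varepsilon/\Lambda\le3\gamma^2N.$$
Hence at most $3\gamma N+1$ indices use the fallback at exactly one of the two sets. Of those that use it at both, at most $2\gamma N$ change.

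If some index uses it at neither, then $t(S)<N$, so $\beta(S)<2\gamma N$. Such an index can change only if $\theta_a$ changes or $r_{\theta_a(S)}(w(S))\le\varepsilon$. In the latter case it contributes at least $1/2$ to $\beta(S)$. These indices therefore account for at most $2\gamma^2N+4\gamma N$ changes.

The total is at most $9\gamma N+2\gamma^2N+1\le10\gamma N$. ∎

**The rounding family.** Take $M=L$ and $\Theta=\{0,\dots,L^2-1\}$. Let $\mathcal B$ consist of all subsets of size at most $4L$, so that $|\mathcal B|\le(L^2+1)^{4L}\le L^{12L}$ and $\alpha=4/L$. Since $L\ge N\ge1200b/\gamma^4$, we have $\gamma L/(8e)\ge\sqrt L$, and (2) holds.

Put $\Delta=L\rho$ and $\Lambda=5(L+1)\Delta\varepsilon$. Let $F_\theta$ round every coordinate down to the grid $\Lambda(\theta+L^2\mathbb Z)$. Let $r_\theta(v)$ be the smallest distance from a coordinate of $v$ to this grid.

Each coordinate contributes at most four elements to $B(v)$, so $B(v)\in\mathcal B$. Also $\rho\le L/20$ for large $C$, so the rounding error is at most $L^2\Lambda\le L^5\varepsilon/2$.

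**The fallback.** For each $u\in\{0,\dots,L\}$, partition $\mathbb R^L$ into half-open cubes of side $\Lambda$ with corners in $(5u\Delta\varepsilon+\Lambda\mathbb Z)^L$. For a critical set $S$, let $z_u(S)$ be the center of the cube containing $w(S)$.

By (3), $S\in X_{B(z_u(S))}$. The *$u$-anchor* of $S$ is the first element, in a fixed order on $2^U$, of its component in that set. Call $u$ *certified at $S$* if the closed $\ell_\infty$ ball of radius $\Delta\varepsilon$ around the anchor's score vector lies in the cube containing $w(S)$.

Some $u$ is always certified. Each coordinate of $w(S)$ is within $2\Delta\varepsilon$ of the grid $5u\Delta\varepsilon+\Lambda\mathbb Z$ for at most one $u$. So for some $u$, the ball of radius $2\Delta\varepsilon$ around $w(S)$ lies in one cube. By Lemma 6(b), the anchor's score vector is within $\Delta\varepsilon$ of $w(S)$, so this $u$ is certified.

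Define $z^a(S)=z_u(S)$ for every $a$, where $u$ is the smallest certified index.

Now let $S,S'$ be adjacent and critical, and let $u$ be certified at $S$. We have $\|z_u(S)-w(S')\|_\infty\le\Lambda/2+\varepsilon\le\Lambda$. By (3), $S'$ lies in $X_{B(z_u(S))}$, and hence in the same component as $S$. Therefore $w(S')$ is within $\Delta\varepsilon$ of the anchor's score vector, and lies in the same cube as $w(S)$.

It follows that $z_u(S')=z_u(S)$, that the two $u$-anchors coincide, and that $u$ is certified at $S'$. By symmetry, $S$ and $S'$ have the same certified indices and the same fallback.

Lemma 7 now gives, for all adjacent $S,S'$,
$$\max_a\|y^a(S)-w(S)\|_\infty\le L^5\varepsilon/2,\qquad\#\{a:y^a(S)\ne y^a(S')\}\le10\gamma N.\tag{4}$$
Computing the committee takes one fit at $S$ and at most $L+1$ fits at anchors.

**The draft.**

**Lemma 8.** *Suppose that all but $s$ members have the same ordered top-$k$ list in two committees of size $N$. Then at most $s\lceil k/N\rceil$ of the first $k$ picks of one draft are missing from the first $k$ picks of the other.*

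*Proof.* Let $P,P'$ be the sets picked so far, with $|P|=|P'|<k$. A turn of a changed member increases $|P\setminus P'|=|P'\setminus P|$ by at most one.

An unchanged member picks items $j,j'$ from its top-$k$ list. If $j=j'$, the difference is unaffected. Otherwise, by symmetry, assume that $j$ precedes $j'$ in the list. Then $j\in P'$, since the member would otherwise have preferred it to $j'$. So $P\setminus P'$ gains no element.

Each member has at most $\lceil k/N\rceil$ turns, which gives the bound. ∎

By (4) and Lemma 8,
$$|f_k(\mathcal D)\setminus f_k(\mathcal D^{\setminus i})|\le10\gamma N\lceil k/N\rceil\le\delta\max\{k,N\}.$$
Each picked item scores at least as high as all later items under a vector within $L^5\varepsilon/2$ of the true scores. This proves faithfulness.

Finally, the number of discordant pairs is at most the sum of the absolute rank differences (Diaconis and Graham, 1977). That sum equals $\sum_k|f_k(\mathcal D)\triangle f_k(\mathcal D^{\setminus i})|\le2\delta L^2$. ∎

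### A.2 Proof of Theorem 4

**Part (a).** Split the items into blocks with sizes between $N$ and $2N$, and build the committee (4) separately for each block. Within a block, assign the items to members, at most two per member. Give each item its member's score, and sort all $L$ scores with ties broken by index.

Every score is accurate to within $(2N)^5\varepsilon/2$. A deletion changes at most $20\gamma N=\delta N$ scores per block, and so at most $\delta L$ in total. The other items keep their relative order. A block of size $L'$ needs at most $L'+2\le2L'$ fits.

**Part (b).** We use the following fact twice. Add independent exponential variables of mean $\mu$ to the entries of a fixed vector $v$. Then
$$\mathbb P\{\text{the }i\text{th and }(i+1)\text{st largest entries differ by at most }s\}\le is/\mu.\tag{5}$$
To see this, condition on the set of the top $i$ indices and on the remaining entries, whose maximum is $t$. The top entries are then independent, and entry $j$ is distributed as $\max\{t,v_j\}$ plus an exponential variable of mean $\mu$.

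We apply Lemmas 6–8 with $M=L^2$, $\alpha=\gamma/(4e)$ and committee size $N'=\lceil1200b\gamma^{-4}\log M\rceil\le k$. Condition (2) holds. Put
$$r=(4/\gamma)\ln(2K/\gamma),\qquad\Lambda=(2r+3)\varepsilon,\qquad\mu=16k^2\Lambda/\alpha.$$

*The rounding family.* For $\zeta\in\mathbb R^L$, let $F_\zeta(v)$ be the ordered top-$k$ list of $v+\zeta$. Let $r_\zeta(v)$ be half the smallest gap among the $k+1$ largest entries of $v+\zeta$.

Draw $\zeta$ with independent exponential entries of mean $\mu$, conditioned on $\|\zeta\|_\infty\le\mu\ln(2L)$. The conditioning event has probability at least $1/2$. By (5), for every $v$,
$$\mathbb P\{r_\zeta(v)<2\Lambda\}\le8k^2\Lambda/\mu=\alpha/2.$$

For fixed $\zeta$, this event is determined by the signs of at most $2L^2$ affine functions of $v$. Thus any $p$ values of $\zeta$ admit at most $O(pL^2)^L$ patterns as $v$ varies, and the family of events has VC dimension $O(L\log L)$.

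By the Vapnik–Chervonenkis theorem, some sample $\Theta$ of size $O(\alpha^{-2}L\log L)\le L^2$ has $|B(v)|\le\alpha|\Theta|$ for all $v$. Take $\mathcal B=\{B(v):v\in\mathbb R^L\}$, which has at most $2^M$ elements.

*The fallback.* Form the adjacency graph on the critical sets that encode datasets of size $n-1$ or $n$, with graph distance $\operatorname{dist}$. By (3), its ball of radius $2r+3$ around $S$ lies in one component of $X_{B(w(S))}$. This ball therefore has at most $K$ vertices.

For each member $a$ and vertex $V$, draw an independent exponential variable of mean $4/\gamma$, and let $E_{a,V}$ be its minimum with $r$. The $a$th *leader* of $S$ is the vertex maximizing $E_{a,V}-\operatorname{dist}(S,V)$, with ties broken in a fixed order. It lies within distance $r$ of $S$.

For an edge $SS'$, only vertices within $r+1$ of $S$ matter. The probability that any of their variables for member $a$ is capped is at most $Ke^{-\gamma r/4}=\gamma/2$. By (5), the uncapped maximizer at $S$ wins by more than 2, except with probability $\gamma/2$. Hence the $a$th leaders of $S$ and $S'$ differ with probability at most $\gamma$.

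By a Chernoff bound, more than $2\gamma N'$ leaders differ with probability at most $e^{-\gamma N'/3}$. This event shares variables with fewer than $K^2$ other such events, and $eK^2e^{-\gamma N'/3}\le1$. By the Lovász local lemma, some assignment of leaders within distance $r$ has at most $2\gamma N'$ differences on every edge.

The wrapper fits all datasets of size $n-1$ and $n$, and selects the first such assignment in a fixed order. It takes $z^a(S)$ to be the ordered top-$k$ list of the $a$th leader's scores.

By Lemmas 7 and 8, a deletion replaces at most $10\gamma N'\lceil k/N'\rceil\le\delta k$ of the first $k$ picks. Every member's list comes from a vector within $\mu\ln(2L)$ of $w(S)$, so the margin is at most
$$2\mu\ln(2L)=O(k^2b\gamma^{-4}\log^2L)\,\varepsilon=O(k^3\log L)\,\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 5

**Lemma 9.** *Let $(\xi_x)$ be finitely many independent random elements. Let $V_1,\dots,V_n$ be index sets such that each index lies in at most $\lambda n$ of them. Suppose $X\in\{\pm1\}$ is a function of $(\xi_x)$, and $X^i\in\{\pm1\}$ is a function of $(\xi_x)_{x\in V_i}$. Then*
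$$\frac1n\sum_i\mathbb P\{X\ne X^i\}\ge\frac12\Big(1-\sqrt{(\mathbb EX)^2+\lambda}\Big).$$

*Proof.* Let $X=\sum_JX_J$ be the orthogonal Hoeffding decomposition, and put
$$Y_i=\mathbb E[X\mid(\xi_x)_{x\in V_i}]=\sum_{J\subseteq V_i}X_J.$$
Each nonempty $J$ lies in at most $\lambda n$ of the sets $V_i$, so $\frac1n\sum_i\mathbb EY_i^2\le(\mathbb EX)^2+\lambda$. Also
$$1-2\mathbb P\{X\ne X^i\}=\mathbb E[Y_iX^i]\le(\mathbb EY_i^2)^{1/2}.$$
Average over $i$ and apply Cauchy–Schwarz. ∎

**A family of stable algorithms.** Take $m=k$ in parts (a) and (c). In part (b), assume $m\ge1$, since otherwise there is nothing to prove. Let $h=\lfloor2R\rfloor+1\le3R$.

Regard datasets as multisets, and let $|x-x'|$ be the $\ell_1$ distance between their count vectors. Given $\mathcal D$, put $\psi(x)=(h-|x-\mathcal D|)_+$. For $\tau\in[-1,1]^m$ and independent $\xi_{x,j}$ uniform on $[0,1)$, define
$$\mathcal A_\tau(x)_j=\begin{cases}\frac\varepsilon2\lfloor\tau_j\psi(x)+\xi_{x,j}\rfloor,&j\le m,\\0,&m<j\le m+k,\\-2\eta,&j>m+k.\end{cases}$$
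Since $\psi$ is 1-Lipschitz, every realization is $\varepsilon$-stable. If $\psi(x)=0$, the scores do not depend on $\xi_x=(\xi_{x,j})_j$.

Only finitely many $\xi_x$ can affect a run, even for infinite $\mathcal Z$. In (a), finitely many resampled datasets have $\psi>0$. In (b), there are at most $Q$ fits, each with finitely many possible answers.

For $j\le m$, let $X_j=1$ if $j\in f(\mathcal D)$ and $X_j=-1$ otherwise. The scores always satisfy $w_{(k+1)}\le0\le w_{(k)}$, and $\varepsilon h/2>\eta$. Faithfulness therefore forces $X_j=1$ when $\tau_j=1$ and $X_j=-1$ when $\tau_j=-1$. Each $\mathbb EX_j$ is continuous in $\tau$. By the Poincaré–Miranda theorem, some $\tau^*$ has $\mathbb EX_j=0$ for all $j\le m$.

It suffices to find $\mathcal D$ and $\tau$ such that
$$\frac1n\sum_i\mathbb P\{j\in f(\mathcal D)\triangle f(\mathcal D^{\setminus i})\}\ge\frac13\quad\text{for every }j\le m.\tag{6}$$
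Summing over $j$ and fixing a suitable realization then gives failure at level $m$.

For the Jaccard claim, faithfulness gives $f(\mathcal D)\subseteq[m+k]$. If $s$ of the first $m$ items lie in the symmetric difference, the similarity is therefore at most $1-s/(m+k)$. For $m=k$, this averages to at most $5/6$.

We will apply Lemma 9 with
$$V_i=\{x:\ \psi(x)>0\text{ and }x\text{ has fewer copies of }Z_i\text{ than }\mathcal D\}.$$

**Part (a).** Let $\mathcal D$ have $n$ distinct entries, and take $\tau=\tau^*$. On input $\mathcal D^{\setminus i}$, a resampling wrapper never uses $Z_i$, so its output depends only on $(\xi_x)_{x\in V_i}$. Each $x$ lies in at most $h\le n/9$ of the sets $V_i$. Lemma 9 gives (6).

**Part (b).** The wrapper may now try to restore the deleted point. We show that $\tau$ carries too little information for it to do so.

First we discretize $\tau$. Let $\Gamma$ be the set of points of $[-1,1]^m$ whose coordinates are multiples of $1/(20Qmh)$. Then $|\Gamma|\le(41Qmh)^m$. For each $\mathcal D$, round $\tau^*$ to a nearest point $\tau(\mathcal D)\in\Gamma$.

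Couple the runs at $\tau^*$ and $\tau(\mathcal D)$ by using the same $\xi$. While they agree, each newly fitted dataset gives different answers with probability at most $1/(20Q)$. Thus $|\mathbb EX_j|\le1/10$ at $\tau(\mathcal D)$.

Next, draw the entries of $\mathcal D$ independently and uniformly from a finite subset of $\mathcal Z$ of size $T\ge(2kQR)^{26m}$, independently of $\xi$. Fix $\tau\in\Gamma$. In the run on $\mathcal D^{\setminus i}$, call a fit at $x$ a *hit* if $|x-\mathcal D^{\setminus i}|\le h$ and $x$ has more copies of $Z_i$ than $\mathcal D^{\setminus i}$.

Every fit that is not a hit satisfies
$$\psi(x)=(h-1-|x-\mathcal D^{\setminus i}|)_+.$$
Indeed, either both sides vanish or $|x-\mathcal D|=|x-\mathcal D^{\setminus i}|+1$.

Until its first hit, the run therefore agrees with a run in which $\psi$ is replaced by the right-hand side. That second run is independent of $Z_i$. Its fits within distance $h$ of $\mathcal D^{\setminus i}$ contain extra copies of at most $Qh$ values in total. Hence a hit occurs with probability at most $Qh/T$.

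Define
$$H(\mathcal D)=\sum_{\tau\in\Gamma}\frac1n\sum_i\mathbb P_\xi\{\text{the run on }\mathcal D^{\setminus i}\text{ with }\mathcal A_\tau\text{ has a hit}\},\qquad\lambda(\mathcal D)=\frac1n\Big(h\sum_zn_z^2\Big)^{1/2},$$
where $n_z$ is the multiplicity of $z$ in $\mathcal D$. A dataset with $\psi(x)>0$ has fewer copies than $\mathcal D$ of at most $h$ values. By Cauchy–Schwarz, it lies in at most $\lambda(\mathcal D)n$ of the sets $V_i$.

We have $\mathbb E\sum_zn_z^2\le n+n^2/T$ and $1600|\Gamma|Qh\le(4800kQR)^{2m}\le T$. Therefore
$$\mathbb E[H+\lambda^2]\le\frac{|\Gamma|Qh+h}{T}+\frac hn\le\frac1{400}.$$
Fix $\mathcal D$ with $H\le1/400$ and $\lambda\le1/20$, and take $\tau=\tau(\mathcal D)$.

Modify the run on $\mathcal D^{\setminus i}$ so that it stops just before its first hit and returns $\varnothing$. The modified output depends only on $(\xi_x)_{x\in V_i}$, and equals $f(\mathcal D^{\setminus i})$ unless there is a hit. By Lemma 9, the left side of (6) is at least
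$$\tfrac12\big(1-\sqrt{0.01+0.05}\big)-\tfrac1{400}>\tfrac13.$$

**Part (c).** We use the Ramsey theorem for ordered set systems (Nešetřil and Rödl, 1977; Abramson and Harrington, 1978). A *structure* is a finite linearly ordered set carrying a fixed finite list of uniform hypergraphs. The theorem states that, for structures $\mathbf A,\mathbf B$ and any number of colors, there is a structure $\mathbf C$ with the following property. Every coloring of the induced copies of $\mathbf A$ in $\mathbf C$ is constant on the copies inside some induced copy of $\mathbf B$. By iteration, this holds for finitely many $\mathbf A$ simultaneously.

Let $\Phi$ be the set of labelings $\varphi:2^{[n]}\to\{-h,\dots,h\}^k$ with $\varphi(\varnothing)=0$ whose values on adjacent sets differ by at most 2 in $\ell_\infty$. Regard each $\varphi$ as a structure, with one hypergraph for each nonzero set size and each label.

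Let $\mathbf B$ be an ordered disjoint union of all $\varphi\in\Phi$. Apply the theorem with $2^L$ colors, where $\mathbf A$ ranges over the restrictions of members of $\Phi$ to $n-1$ points. Assume that $\mathcal Z$ is large enough to contain the points of $\mathbf C$.

Call a subset of $\mathbf C$ *live* if it lies in an induced copy of some $\varphi\in\Phi$. A live set has a unique label, and its subsets are live. Passing through $x\cap x'$ shows that the labels of live sets $x,x'$ differ by at most $2|x-x'|$.

Extend each coordinate of the label to a 2-Lipschitz function on all datasets, by McShane's theorem. Multiply by $\varepsilon/2$ and append the constant scores used above. This defines an $\varepsilon$-stable $\mathcal A$ that does not depend on $f$.

Given a faithful $f$, color each $(n-1)$-subset of $\mathbf C$ by the value of $f$ on its points, listed in increasing order. In the resulting copy of $\mathbf B$, let $\mathcal D_\varphi$ be the dataset carrying $\varphi$. For each $i$, the output $f(\mathcal D_\varphi^{\setminus i})$ depends only on the labels $\varphi(I)$ with $i\notin I$.

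Finally, draw
$$\varphi(I)_j=\lfloor\tau_j(h-n+|I|)_++\xi_{I,j}\rfloor,$$
which defines a random member of $\Phi$. As before, faithfulness and the Poincaré–Miranda theorem give a $\tau$ at which each $j\le k$ belongs to $f(\mathcal D_\varphi)$ with probability $1/2$. Only sets $I$ that omit fewer than $h$ indices have random labels. Lemma 9 with $\lambda=h/n\le1/9$ therefore gives (6) for the random dataset $\mathcal D_\varphi$. Some realization of $\varphi$ gives the claim. ∎

### A.4 Proof of Lemma 6

Each $\theta_a$ will be a random function of a fingerprint of $S\cap T_a$, where $T_a\subseteq U$ is sparse. The fingerprints must be long enough to distinguish the sets met while exploring a component. They must also be short enough to allow a union bound over their values at the starting point.

**Step 1: the sets $T_a$.** Put $p=\gamma^2$ and $\nu=\lceil4b/p\rceil\le\gamma N/4$. We choose $T_1,\dots,T_N$ such that:

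(i) every element of $U$ lies in at most $2pN$ of them;

(ii) any $\nu$ of them leave fewer than $\rho$ elements uncovered.

Include each element in each set independently with probability $p$. Property (i) fails with probability at most $2^be^{-pN/3}<1/2$. Property (ii) fails with probability at most
$$N^\nu2^{b\rho}e^{-p\nu\rho}\le e^{-p\nu\rho/2}<1/2.$$
So such sets exist, and we fix them.

**Step 2: explorations.** Consider a sequence $V_0=\varnothing,V_1,\dots,V_M$ of subsets of $U$. At stage $i\in[M]$, an index $a$ is *old* for a set $V$ if $V\cap T_a=V_j\cap T_a$ for some $j<i$. The set $V$ is *familiar* at stage $i$ if it has at least $\nu$ old indices. The sequence is an *exploration* if each $V_i$, $i\ge1$, is adjacent to a set that is familiar at stage $i$.

Given $V_0,\dots,V_{i-1}$, a familiar set is determined by $\nu$ pairs $(a,j)$ and by its elements outside the corresponding sets $T_a$. By (ii), there are at most $(NM)^\nu2^\rho$ familiar sets. Each has $2^b$ neighbors, and
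$$(NM)^\nu2^{\rho+b}\le K.$$
Hence there are at most $K$ familiar sets at each stage, and at most $K^M$ explorations.

Also by (ii), a familiar set has fewer than $\rho$ elements outside $V_0\cup\dots\cup V_{i-1}$. Each step of an exploration therefore adds at most $\rho$ elements to this union. A set that is familiar at stage $i$ thus has size at most $i\rho$.

**Step 3: fingerprints.** Put
$$\ell=\Big\lceil2\log M+\frac{8M\log K}{\gamma N}\Big\rceil,\qquad\text{so that}\qquad\ell N\le\frac{9M\log K}{\gamma}.$$
Define $\sigma_a(S)=\sum_{u\in S\cap T_a}c_{a,u}$, where the $c_{a,u}$ are independent and uniform in $\mathbb F_2^\ell$.

An exploration *confuses* $a$ if, for some $i,j$, we have $V_i\cap T_a\ne V_j\cap T_a$ but $\sigma_a(V_i)=\sigma_a(V_j)$. For a fixed exploration, these events are independent across $a$, and each has probability at most $M^22^{-\ell}$. The probability that some exploration confuses at least $\gamma N/4$ indices is at most
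$$K^M2^N(M^22^{-\ell})^{\gamma N/4}\le2^NK^{-M}<1.$$
Fix fingerprints for which this does not happen.

**Step 4: the maps $\theta_a$.** Let $g_a:\mathbb F_2^\ell\to\Theta$ be independent uniformly random functions, and put $\theta_a=g_a\circ\sigma_a$. Part (a) follows from (i).

Fix an exploration, a set $B\in\mathcal B$ and a vector $s\in(\mathbb F_2^\ell)^N$. There are at most $NM$ distinct pairs
$$(a,\ s_a+\sigma_a(V_i)),\qquad a\in[N],\ i\in[M].$$
Call a pair $(a,c)$ *marked* if $g_a(c)\in B$. Distinct pairs are marked independently, each with probability at most $\alpha$. By a Chernoff bound and (2), at least $\gamma NM/2$ of them are marked with probability at most
$$(2e\alpha/\gamma)^{\gamma NM/2}\le2^{-300\,bM\log M/\gamma^3}.$$

The logarithm of the number of choices of the exploration, $B$ and $s$ is at most
$$M\log K+12M\log M+\ell N\le\frac{11M\log K}{\gamma}=\frac{176\,bM\log M}{\gamma^3}.$$
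We can therefore fix the functions $g_a$ so that every choice has fewer than $\gamma NM/2$ distinct marked pairs.

**Step 5: components are small.** Let $S_0\in X_B$. Let $\mathcal V$ consist of the sets $S\triangle S_0$, as $S$ ranges over the component of $S_0$. Then $\mathcal V$ is connected and contains $V_0=\varnothing$, which is familiar at every stage.

At stage $i=1,2,\dots,M$, stop if every element of $\mathcal V$ is familiar. Otherwise, connectedness gives an unfamiliar element adjacent to a familiar one, and we take it as $V_i$.

If the process stops, Step 2 shows that the component has at most $K$ elements, all within distance $M\rho$ of $S_0$. Since $S_0$ is arbitrary, part (b) follows once we show that the process always stops.

Suppose instead that it produces a full exploration. Take $s_a=\sigma_a(S_0)$, so that
$$\sigma_a(S_0\triangle V_i)=s_a+\sigma_a(V_i).$$
For each $i$, the set $S_0\triangle V_i$ lies in $X_B$, so at least $\gamma N$ indices give marked pairs. Fewer than $\nu\le\gamma N/4$ of these indices are old for $V_i$ at stage $i$, and fewer than $\gamma N/4$ are confused. Each remaining index gives a marked pair that occurred at no earlier stage.

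The $M$ stages therefore produce more than $\gamma NM/2$ distinct marked pairs, contradicting Step 4. ∎
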